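# A Short Proof of the Local Convergence of the Gauss-Newton Method and Three Related Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Argyros, Sharma and Kumar on the local convergence of the Gauss-Newton method. The hypotheses are theirs: a Jacobian of full rank at the solution, center and restricted Lipschitz conditions, and a small residual. One reflection and the Pythagorean theorem replace both the perturbation theorem for Moore-Penrose inverses and the Banach lemma. The radius and all error bounds are recovered, and their factor $\sqrt2$ can be replaced by $1$. The same argument gives corrected forms of their theorems on three derivative-free methods.

**AMS Subject Classification (2010).** 65H10; 65F20; 49M15

**Keywords.** Least squares problems, local convergence, Gauss-Newton method, divided differences, reflection

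## 1 Introduction

Fitting a nonlinear model to data leads to the problem

$$\min_{x\in\Omega}\tfrac12\|F(x)\|^2,\tag{1.1}$$

where $\Omega\subseteq\mathbb R^i$ is open and convex, $F:\Omega\to\mathbb R^j$ and $j\ge i$. A solution $x^*$ is commonly approximated by

$$x_{n+1}=x_n-Q_n^+F(x_n),\qquad Q^+=(Q^TQ)^{-1}Q^T.\tag{1.2}$$

Vectors carry the Euclidean norm and matrices the induced norm. We write $U(x,r)$ for an open ball and set $e_n=\|x_n-x^*\|$. With $[\cdot,\cdot;F]$ denoting a divided difference, four choices of $Q_n$ are analyzed by Argyros, Sharma and Kumar [1]:

- *Gauss-Newton method:* $Q_n=F'(x_n)$.
- *Secant method:* $Q_n=[x_n,x_{n-1};F]$.
- *Three-point method* [5, 6]: $Q_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F]$.
- *Kurchatov method:* $Q_n=[2x_n-x_{n-1},x_{n-1};F]$.

Their main result for the Gauss-Newton method, [1, Theorem 5.3], refines a theorem of Chen and Li [2]. Its proof, like the majorant proof of Ferreira, Gonçalves and Oliveira [4], imports a lemma on stability of rank, a bound on $\|Q^+\|$, and the Stewart-Wedin estimate [8, 9] for matrices of full rank,

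$$\|Q^+-J^+\|\le\frac{\sqrt2\,\|J^+\|^2\|Q-J\|}{1-\|J^+\|\|Q-J\|}\qquad\text{if }\|J^+\|\|Q-J\|<1.\tag{1.3}$$

The difficulty lies in (1.3), which is proved by decomposing $Q^+-J^+$ and comparing the projectors onto the two ranges. The textbook argument through the normal equations [3, Section 10.2] avoids (1.3), but its constants involve $\|F'\|$ and it does not give the radius of [1].

The iteration, however, only requires a bound on the single vector $Q^+F(x^*)$, and this takes one line. The resulting analysis has three advantages.

$(a_1)$ Theorem 5.3 of [1] is proved in full, with no perturbation result assumed.

$(a_2)$ The factor $\sqrt2$ can be replaced by $1$, and by no smaller number.

$(a_3)$ One lemma serves all four methods.

Section 2 contains the entire proof of the main theorem. Sections 3-5 apply its lemma to the Secant, three-point and Kurchatov methods. Some assertions about those three methods are false as printed in [1], so we prove corrected statements and list the changes in remarks.

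## 2 Local convergence for the Gauss-Newton method

We use the following conditions $(G)$.

$(g_1)$ $F$ is continuously differentiable, $x^*$ solves (1.1), and $J=F'(x^*)$ has rank $i$. Set $\beta=\|J^+\|$ and $c=\|F(x^*)\|$.

$(g_2)$ For some $L_0>0$ and all $x\in\Omega$,
$$\|F'(x)-J\|\le L_0\|x-x^*\|.$$
Set $\rho_0=1/(\beta L_0)$.

$(g_3)$ For some $L\ge0$, all $x\in\Omega\cap U(x^*,\rho_0)$ and all $\theta\in[0,1]$,
$$\|F'(x)-F'(x^*+\theta(x-x^*))\|\le(1-\theta)L\|x-x^*\|.$$

Since $x^*$ is a minimizer in an open set, $J^TF(x^*)=0$.

**Lemma 2.1.** *Assume $(g_1)$. Let $x\in\Omega$, let $\|Q-J\|\le\delta<1/\beta$, and put $w=F(x)-F(x^*)-Q(x-x^*)$. Then $Q$ has rank $i$, and*

$$\|x-Q^+F(x)-x^*\|\le\frac{\beta\|w\|}{1-\beta\delta}+\frac{c\beta^2\delta}{1-\beta^2\delta^2}.\tag{2.1}$$

**Proof.** Let $\sigma=1/\beta$. From $v=J^+Jv$ we get $\|Jv\|\ge\sigma\|v\|$, and so $\|Qv\|\ge(\sigma-\delta)\|v\|$ for all $v$. Thus $Q$ has rank $i$. The matrix $P=QQ^+$ is symmetric and idempotent, so it is an orthogonal projector. With $f=F(x^*)$ and $u=Q^+f$,

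$$x-Q^+F(x)-x^*=-Q^+w-u.$$

For the first term, $(\sigma-\delta)\|Q^+w\|\le\|Pw\|\le\|w\|$.

For the second, the reflection $I-2P$ preserves length, so $\|f-2Qu\|=c$. As $f\perp Ju$, the Pythagorean theorem and the triangle inequality give

$$c^2+4\sigma^2\|u\|^2\le\|f-2Ju\|^2\le(c+2\delta\|u\|)^2.$$

Expanding the square yields $(\sigma^2-\delta^2)\|u\|\le c\delta$. The two bounds add up to (2.1). ∎

**Theorem 2.2** ([1, Theorem 5.3]). *Assume $(G)$, $\sqrt2c\beta^2L_0<1$ and $U(x^*,\rho)\subseteq\Omega$, where*

$$\rho=\frac{2(1-\sqrt2c\beta^2L_0)}{(2L_0+L)\beta}\le\rho_0.$$

*For $0\le t<\rho_0$ set*

$$\lambda(t)=\frac{\beta Lt/2+\sqrt2c\beta^2L_0}{1-\beta L_0t}.$$

*Then, for every $x_0\in U(x^*,\rho)\setminus\{x^*\}$, the Gauss-Newton iterates exist, stay in $U(x^*,\rho)$ and converge to $x^*$. The number $q_0=\lambda(e_0)$ is less than $1$, and*

$$e_{n+1}\le\frac{\beta L}{2(1-\beta L_0e_0)}\,e_n^2+\frac{\sqrt2c\beta^2L_0}{1-\beta L_0e_0}\,e_n\le q_0e_n.\tag{2.2}$$

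*If $c=0$, then*

$$e_n\le q_0^{2^n-1}e_0\qquad(n\ge1).\tag{2.3}$$

*The theorem also holds with $\sqrt2$ replaced by $1$ throughout.*

**Proof.** Clearing the denominator shows that $\lambda(t)<1$ exactly when $t<\rho$. Hence $q_0<1$.

Suppose that $x_n$ exists and $e_n\le e_0$. Apply Lemma 2.1 with $x=x_n$, $Q=F'(x_n)$ and $\delta=L_0e_n<1/\beta$. By $(g_3)$,

$$\|w\|=\Big\|\int_0^1\big[F'(x^*+\theta(x_n-x^*))-F'(x_n)\big](x_n-x^*)\,d\theta\Big\|\le\tfrac12Le_n^2.$$

Both denominators in (2.1) are at least $1-\beta L_0e_0$. So $x_{n+1}$ exists and satisfies (2.2), and in particular $e_{n+1}\le e_0$. By induction, (2.2) holds for all $n$ and $e_n\le q_0^ne_0\to0$.

If $c=0$, then (2.2) reads $e_{n+1}\le q_0e_n^2/e_0$, and (2.3) follows by induction. The only property of $\sqrt2$ used is $\sqrt2\ge1$. ∎

**Remark 2.1.** (a) The hypotheses are those of [1], with two misprints in its Definitions 5.1 and 5.2 read as in its proof: the center is $x^*$, and $F(x^\theta)$ means $F'(x^\theta)$. The inclusion $U(x^*,\rho)\subseteq\Omega$ is tacit there, since $F(x_0)$ must be defined. Estimate (2.2) implies [1, (5.9)], whose last factor is $e_0\ge e_n$. The side relations $\rho<\rho_0$, $\lambda(\rho)=1$ and $q_0>0$ follow at once from the formulas, outside the degenerate case $L=c=0$.

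(b) No constant below $1$ can replace $\sqrt2$, as an example of a familiar kind shows. For $F(x)=(x,\,c+x^2/2)^T$ on $\mathbb R$ we have $x^*=0$, $\beta=L_0=L=1$ and
$$x_{n+1}=\frac{x_n^2/2-c}{1+x_n^2}\,x_n.$$
Thus $x^*$ is repelling for every $c>1$.

(c) Inequality (2.1) belongs to the perturbation theory of linear least squares, and we do not claim it as new. Bounds of this kind are due to Wedin [9] and van der Sluis [7]. The latter's geometric analysis, as we recall it, gives the same two denominators. The identity $\|f-2Pf\|=\|f\|$ is Thales' theorem. Our contribution is the short derivation above and its use in place of (1.3). The integral estimate and the induction are standard [1, 2, 4].

## 3 Local convergence for the Secant method

A divided difference is a matrix satisfying $[x,y;F](x-y)=F(x)-F(y)$. In Sections 3-5 we assume $(g_1)$ and fix $a\ge\|J\|$ and $b\ge\|(J^TJ)^{-1}\|$. We now let $c$ be any upper bound for $\|F(x^*)\|$, and we put

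$$\varphi(\delta)=b(2a+\delta)\delta.$$

We first express Lemma 2.1 in these constants. The right side of (2.1) equals
$$\frac{\beta^2\big[(1/\beta+\delta)\|w\|+c\delta\big]}{1-\beta^2\delta^2}.$$
Here $1/\beta\le a$, $\beta^2\le b$ and $w=([x,x^*;F]-Q)(x-x^*)$. Therefore, whenever

$$\|Q_n-J\|\le\delta,\qquad\|Q_n-[x_n,x^*;F]\|\le\eta,\qquad\varphi(\delta)\le p_n<1,$$

we have $\beta^2\delta^2\le p_n<1$, so $x_{n+1}$ exists and

$$e_{n+1}\le\frac{b\,[(a+\delta)\eta e_n+c\delta]}{1-p_n}.\tag{3.1}$$

It remains to find $\delta$ and $\eta$ for each method. For the Secant method the conditions $(S)$ are as follows.

$(s_1)$ For some $K_1,K_2\ge0$, not both zero, and all $x,y\in\Omega$,
$$\|[x,y;F]-J\|\le K_1\|x-x^*\|+K_2\|y-x^*\|.$$
Put $p(t)=\varphi((K_1+K_2)t)$, let $r_0>0$ solve $p(r_0)=1$, and set $\Omega_0=\Omega\cap U(x^*,r_0)$.

$(s_2)$ For some $K_0,K\ge0$ and all $x,y\in\Omega_0$,
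$$\|[x,x^*;F]-J\|\le K_0\|x-x^*\|,\qquad\|[x,y;F]-[x,x^*;F]\|\le K\|y-x^*\|.$$

For $0\le t<r_0$ define $C(t)=bK(a+(K_0+K)t)/(1-p(t))$.

**Theorem 3.1.** *Assume $(S)$. If $x_{n-1},x_n\in\Omega_0$, then $p_n=\varphi(K_1e_n+K_2e_{n-1})<1$, the Secant iterate $x_{n+1}$ exists, and*

$$e_{n+1}\le\frac{bcKe_{n-1}+bcK_0e_n+bK(a+K_0e_n+Ke_{n-1})e_{n-1}e_n}{1-p_n}.\tag{3.2}$$

*Suppose also that $c=0$, $0<r<r_0$, $rC(r)\le1$ and $x_{-1},x_0\in U(x^*,r)\subseteq\Omega$. Then the iterates stay in $U(x^*,r)$, satisfy $e_{n+1}\le C(r)e_{n-1}e_n$, and converge to $x^*$ with R-order at least $(1+\sqrt5)/2$.*

**Proof.** Estimate (3.2) follows from (3.1) with
$$\eta=Ke_{n-1},\qquad\delta=\min\{K_1e_n+K_2e_{n-1},\ K_0e_n+Ke_{n-1}\}.$$
If $c=0$ and $e_{n-1},e_n<r$, it gives $e_{n+1}\le C(r)e_{n-1}e_n\le e_{n-1}e_n/r<r$. By induction, $e_n\le r\tau^{\Phi_n}$, where $\tau=\max\{e_{-1},e_0\}/r<1$ and $\Phi_n$ is the Fibonacci sequence with $\Phi_{-1}=\Phi_0=1$. ∎

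**Remark 3.1.** Estimate (3.2) is [1, (2.1)], with the requirement $x_{n-1},x_n\in\Omega_0$ made explicit. The radius in [1, Theorem 2.1] solves $C(r)=1$, so Theorem 3.1 covers it when $r\le1$. Without a restriction, the printed assertion fails.

To see this, take $F:\mathbb R\to\mathbb R$ with $F(0)=0$ and $F'=1+\psi$. Choose $\psi$ Lipschitz with $|\psi(t)|\le|t|$, equal to $t$ on $[0,0.41-2\varepsilon]$ and to $-t$ on $[0.41-\varepsilon,0.41]$. We may take $a=b=1$ and $K_1=K_2=\frac12$, so $r_0=\sqrt2-1$. For $x_{-1}=0.41-\varepsilon$ and $x_0=0.41$,
$$x_1\to0.41-\frac{0.49405}{0.59}<-0.42\qquad(\varepsilon\to0).$$
Fix $\varepsilon$ with $|x_1|>r_0$ and replace $F$ by $sF(\cdot/s)$. This multiplies $r_0$ and the iterates by $s$, and divides the four Lipschitz constants by $s$. For large $s$ we have $abK<1$, and the root of $C(r)=1$ exceeds $0.41s$. The iteration then starts in $U(0,r)$ and leaves it in one step.

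## 4 Local convergence for the three-point method

Following Potra [5], a divided difference of order two satisfies $[x,y,z;F](y-z)=[x,y;F]-[x,z;F]$. The conditions $(T)$ involve constants $K_0,K,M\ge0$, not all zero.

$(t_1)$ The inequalities in $(s_2)$ hold for all $x,y\in\Omega$.

$(t_2)$ $\|[u,y,z;F]-[v,y,z;F]\|\le M\|u-v\|$ for all $u,v,y,z\in\Omega$.

Define $d(t)=(K_0+K)t+2Mt^2$ and
$$p(t)=\varphi(d(t)),\qquad q(t)=b\big[(a+d(t))(K+4Mt)t+c(K_0+K+2Mt)\big].$$
Let $r_0>0$ solve $p(r_0)=1$, and put
$$\eta_n=Ke_n+M(e_n+e_{n-2})e_{n-1},\qquad\delta_n=K_0e_n+\eta_n.$$

**Theorem 4.1.** *Assume $(T)$. If $x_{n-2},x_{n-1},x_n\in\Omega\cap U(x^*,r_0)$, then the three-point iterate $x_{n+1}$ exists and*

$$e_{n+1}\le\frac{b\,[(a+\delta_n)\eta_ne_n+c\delta_n]}{1-\varphi(\delta_n)}.\tag{4.1}$$

*Suppose also that $r>0$ solves $p(r)+q(r)=1$ and that $x_{-2},x_{-1},x_0\in U(x^*,r)\subseteq\Omega$. Then the iterates stay in $U(x^*,r)$ and converge to $x^*$, and for some constant $C$,*

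$$e_{n+1}\le C(c+e_n)(e_n+e_{n-1}e_{n-2}).\tag{4.2}$$

**Proof.** We have
$$\begin{aligned}Q_n-[x_n,x^*;F]={}&[x_{n-2},x_n;F]-[x_{n-2},x^*;F]\\&+\big([x_n,x_{n-1},x^*;F]-[x_{n-2},x_{n-1},x^*;F]\big)(x_{n-1}-x^*).\end{aligned}$$
So (3.1) applies with $\eta=\eta_n$, $\delta=\delta_n$ and $p_n=\varphi(\delta_n)<1$, which proves (4.1).

Let $t_0<r$ be the largest initial error. Since $p+q$ is strictly increasing, $\gamma=q(t_0)/(1-p(t_0))<1$. If $t=\max\{e_{n-2},e_{n-1},e_n\}\le t_0$, then (4.1) gives $e_{n+1}\le\gamma t$. Hence this maximum never increases, and it shrinks by the factor $\gamma$ every three steps.

Finally, (4.2) follows from (4.1), because $\delta_n\le d(t_0)$ and
$$\eta_n\le\delta_n\le(K_0+K+Mr)e_n+Me_{n-1}e_{n-2}.\qquad∎$$

**Remark 4.1.** For iterates in the stated ball, (4.1) implies [1, (3.1)], once a misplaced parenthesis there is moved so that the residual term is $c\delta_n$. The radius $r$ is that of [1].

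For $c=0$, estimate (4.2) implies the bound $e_{n+1}\le c_1e_n+c_2e_ne_{n-1}e_{n-2}$ stated there. For $c>0$ that bound can fail. Take $F(x)=(x,1+x^3)^T$ on a short interval about $x^*=0$, and $(x_{-2},x_{-1},x_0)=(4s,2s,s)$ with $s>0$ small. Then $x_1=0$, but $x_2=2s^2/(1+4s^4)\ne0$.

## 5 Local convergence for the Kurchatov method

The conditions $(V)$ again involve constants $K_0,K,M\ge0$, not all zero.

$(v_1)$ For all $x\in\Omega$,
$$\|[x,x^*;F]-J\|\le K_0\|x-x^*\|,\qquad\|[x,x^*;F]-F'(x)\|\le K\|x-x^*\|.$$

$(v_2)$ $\|[2y-x,x;F]-F'(y)\|\le M\|y-x\|^2$ whenever $x,y,2y-x\in\Omega$.

Define $d(t)=(K_0+K)t+4Mt^2$ and
$$p(t)=\varphi(d(t)),\qquad q(t)=b\big[(a+d(t))t+c\big](K_0+K+4Mt).$$
Let $r_0>0$ solve $p(r_0)=1$, and put $\delta_n=(K_0+K)e_n+M\|x_n-x_{n-1}\|^2$.

**Theorem 5.1.** *Assume $(V)$ and $U(x^*,3r_0)\subseteq\Omega$. If $x_{n-1},x_n\in U(x^*,r_0)$, then the Kurchatov iterate $x_{n+1}$ exists and*

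$$e_{n+1}\le\frac{b\,[(a+\delta_n)e_n+c]\,\delta_n}{1-\varphi(\delta_n)}.\tag{5.1}$$

*Suppose also that $r>0$ solves $p(r)+q(r)=1$ and that $x_{-1},x_0\in U(x^*,r)$. Then the iterates stay in $U(x^*,r)$ and converge to $x^*$. If $c=0$, the R-order is at least two.*

**Proof.** The point $2x_n-x_{n-1}$ lies in $U(x^*,3r_0)$. By $(V)$ and the triangle inequality, (3.1) applies with $\eta=\delta=\delta_n$ and $p_n=\varphi(\delta_n)<1$. This is (5.1). Convergence follows as in Theorem 4.1, with $t=\max\{e_{n-1},e_n\}$ and $\delta_n\le d(t)$.

Let $c=0$ and $z_n=e_n+e_{n-1}^2$. Then $\delta_n=O(z_n)$, so (5.1) gives $z_{n+1}=e_{n+1}+e_n^2=O(z_n^2)$. Since $e_n\le z_n\to0$, the R-order is at least two. ∎

**Remark 5.1.** In [1, Theorem 4.1] we read the term $\|x_{n-1}-x^*\|^2$ of (4.3) as $\|x_n-x_{n-1}\|^2$, and the invariant ball as $U(x^*,r)$. We also require the iterates in the one-step estimate to lie in $U(x^*,r_0)$.

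That theorem further asserts $\|x_n-x_{n-1}\|^2\le C^*e_n$. This fails for affine $F$, where $x_1=x^*\ne x_0$. Whenever it does hold for the convergent sequence above, $\delta_n=O(e_n)$, and (5.1) gives the remaining estimate of [1], namely $e_{n+1}=O(ce_n+e_n^2)$.
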